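# On the Exact Error Rate of Ranking Recovery up to a Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how reliably the ranking of an exchangeable data vector can be recovered, up to a distortion, under isotropic Gaussian noise of standard deviation $\sigma$. Jeong, Cardone and Dytso stated that sorting the observation is optimal and has error probability $o(\sigma)$. First, it is shown that sorting is always optimal for the Kendall's tau distance, while for the Hamming distance it is optimal for all priors exactly when at most two errors are allowed. Then, for every distance and threshold, the exact power of $\sigma$ is found for both sorting and the optimal decoder. The leading constant is found for sorting and, under the two distances above, shown to be optimal. Finally, for i.i.d. data, sharp error exponents are derived when the dimension and the threshold vary with $\sigma$.**

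## I. Introduction

Data are often ranked after being perturbed, by measurement error or for privacy, and a few mistakes in the ranking are usually acceptable. It is then natural to ask how much reliability each tolerated mistake buys.

Jeong, Cardone and Dytso [1] formalized this question by accepting any estimate within distance $\ell$ of the true ranking. They stated that the *linear decoder*, which sorts the observation, is optimal. They also stated that its error probability is $o(\sigma)$ once an exchange of two neighboring ranks is tolerated. This gives no rate and does not distinguish between larger thresholds. Moreover, as shown below, both statements need additional hypotheses.

In this paper, we first settle the optimality of the linear decoder for the Hamming and Kendall's tau distances (see Section III). Our main result (see Section IV) replaces $o(\sigma)$ by $(C+o(1))\sigma^\kappa$, with explicit $C>0$ and $\kappa$, for every distance considered in [1]. It also gives the order of the minimum error probability. In particular,
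$$\kappa=\lfloor \ell/2\rfloor+1\ \ \text{(Hamming)},\qquad \kappa=\Big\lfloor \frac{1+\sqrt{1+8\ell}}{2}\Big\rfloor\ \ \text{(Kendall's tau)},$$
and in these two cases no decoder improves on $C$. Finally (see Section V), we let the dimension and the threshold vary as well.

### A. Related Work

For exact recovery, the optimality of linear decoders was studied in [2]. The low-noise slope of the error probability was found in [3], and a Taylor expansion with explicit first- and second-order terms in [4]. The mean and variance of Kendall's tau in the i.i.d. model were computed in [5]. We are not aware of an earlier sharpening of the low-noise result of [1].

The exchange argument in Theorem 1(i) is classical in ranking and selection [6], [7]. The single dense cluster in Section V parallels the localization found by Chatterjee and Harel [8] in random geometric graphs. Competing Poisson and localized regimes are also known for subgraph counts [9], and bounding a tail through disjoint subgraphs, as in Lemma 3, is a standard device [10]. Those works concern other random graphs, and the estimates needed here are proved directly.

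## II. Notation and Problem Formulation

### A. Notation and Definitions

We write $[1:n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$.

The ranking $\mathbf r_{\mathbf x}$ is the permutation that maps item $i$ to the rank of $x_i$, and $\mathcal R_n$ is the set of rankings. Products denote composition, $\tau$ is the identity, and $s_i$ is the transposition $(i\ \,i+1)$. The Hamming distance $\mathsf d_H$ counts the items whose ranks differ. The Kendall's tau distance $\mathsf d_K$ counts the pairs that are ordered differently.

**Definition 1.** *The blocks of $J\subseteq[1:n-1]$ are the intervals of $[1:n]$ obtained by joining $j$ to $j+1$ for all $j\in J$. The group of rankings that preserve every block is $\mathcal G_J$. For $u\in\mathcal R_n$, let*
$$J(u)=\{j:u([1:j])\ne[1:j]\}.$$
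*Thus $u\in\mathcal G_J$ if and only if $J(u)\subseteq J$.*

**Example 1.** *If $u=(2,1,5,4,3)$, then $J(u)=\{1,3,4\}$, with blocks $\{1,2\}$ and $\{3,4,5\}$.*

### B. Preliminaries and Known Results

The observation is
$$\mathbf Y=\mathbf X+\sigma\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0_n,I_n),$$
where $\mathbf X$ is exchangeable, independent of $\mathbf Z$, and almost surely has no ties. Hence $\mathbf r_{\mathbf X}$ is uniform and independent of the order statistics $X_{1:n}<\dots<X_{n:n}$. The spacings are $W_j=X_{j+1:n}-X_{j:n}$.

As in [1], the distance $\mathsf d:\mathcal R_n^2\to\mathbb R_+$ satisfies:

**A1:** $\mathsf d(u,v)=0$ if and only if $u=v$;

**A2:** $\mathsf d(uw,vw)=\mathsf d(u,v)$ for all $u,v,w$.

For a decoder $\phi:\mathbb R^n\to\mathcal R_n$ and $0\le\ell<\max\mathsf d$, let
$$P_e(\phi,\mathsf d,\ell)=\Pr(\mathsf d(\mathbf r_{\mathbf X},\phi(\mathbf Y))>\ell),\qquad P_e^\star(\mathsf d,\ell)=\min_\phi P_e(\phi,\mathsf d,\ell).$$
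The linear decoder is $\phi_{\rm lin}(\mathbf y)=\mathbf r_{\mathbf y}$. By A2, its error probability is unchanged by conditioning on $\mathbf r_{\mathbf X}=\tau$.

According to [1, Theorem 1], $\phi_{\rm lin}$ always attains $P_e^\star$. According to [1, Theorem 2], $P_e(\phi_{\rm lin},\mathsf d,\ell)=o(\sigma)$ if every spacing has a finite density and $\ell\ge\max_i\mathsf d(\tau,s_i)$.

### C. Approximate Ranking Recovery

The error rate is governed by the number of spacings that must be small for an error to occur.

**Definition 2.** *The diameter and the radius of $\mathcal G_J$ are*
$$\Delta(J)=\max_{u\in\mathcal G_J}\mathsf d(u,\tau),\qquad \rho(J)=\min_{c\in\mathcal R_n}\max_{u\in\mathcal G_J}\mathsf d(u,c).$$
*We set*
$$\kappa=\min_{J:\Delta(J)>\ell}|J|,\qquad T=\min_{J:\Delta(J)>\ell}\ \max_{j\in J}W_j,$$
*and define $\kappa^\star$ and $T^\star$ in the same way with $\rho$ in place of $\Delta$.*

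Both $\Delta$ and $\rho$ vanish at $\emptyset$ and equal $\max\mathsf d$ at $[1:n-1]$, so these quantities are well defined. Since $\mathsf d(\tau,u)=\mathsf d(u^{-1},\tau)$, we also have $\kappa=\min\{|J(u)|:\mathsf d(\tau,u)>\ell\}$.

To obtain constants, we use the following assumption.

**A3:** For each $J\neq\emptyset$, the vector $(W_j)_{j\in J}$ has a bounded density $f_J$ with a limit $f_J(0^+)>0$ at the origin.

Appendix A shows that A3 holds for i.i.d. data with any bounded density.

## III. Optimal Decoder for Approximate Recovery

The proof of [1, Lemma 1] only places the most probable ranking within distance $\ell$ of the output. An optimal decoder must instead maximize the posterior mass of the whole ball. For increasing vectors $\mathbf x,\mathbf y$, define
$$A_{ij}=e^{y_ix_j/\sigma^2},\qquad \psi(u)=\prod_iA_{i,u(i)},\qquad F(c)=\sum_{u:\mathsf d(u,c)\le\ell}\psi(u).$$

**Lemma 1.** *Given the order statistics $\mathbf x$ and $\mathbf Y=\mathbf y$, the probability that the output $c$ is correct is proportional to $F(c)$. Moreover, if $i<j$ and $u(i)>u(j)$, then exchanging $u(i)$ and $u(j)$ increases $\psi(u)$.*

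*Proof:* The prior on $u$ is uniform and $\sum_i x_{u(i)}^2$ does not depend on $u$, so the posterior is proportional to $\psi$. The exchange adds $(y_j-y_i)(x_{u(i)}-x_{u(j)})/\sigma^2>0$ to $\log\psi$. ■

By A2 we may relabel the items so that $\mathbf y$ is increasing. Hence, if $\tau$ always maximizes $F$, then $\phi_{\rm lin}$ is optimal even among decoders that know the order statistics.

**Theorem 1.** *Fix $\sigma>0$.*

*(i) Suppose that $\mathsf d(us_i,\tau)\le\mathsf d(u,\tau)$ whenever $u(i)>u(i+1)$, as is the case for $\mathsf d_K$. Then $\phi_{\rm lin}$ is optimal for every $\ell$ and every $\mathbf X$.*

*(ii) For $\mathsf d_H$ and an integer $0\le\ell<n$, $\phi_{\rm lin}$ is optimal for every $\mathbf X$ if and only if $\ell\le2$.*

*Proof:* (i) Let $\mathcal B=\{b:\mathsf d(b,\tau)\le\ell\}$. If $c\ne\tau$, choose $i$ with $c^{-1}(i)>c^{-1}(i+1)$. Then
$$F(s_ic)-F(c)=\sum_{b\in\mathcal B}\big[\psi(bs_ic)-\psi(bc)\big].$$
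The terms with $bs_i\in\mathcal B$ cancel. Every other $b\in\mathcal B$ has $b(i)<b(i+1)$, so its term is positive by Lemma 1. Since $s_ic$ has fewer inversions than $c$, iterating gives $F(\tau)\ge F(c)$.

(ii) *Case $\ell\le1$.* Here $F=\psi$, and Lemma 1 applies.

*Case $\ell=2$.* Here $F(c)=\psi(c)+\sum_t\psi(ct)$, where $t$ runs over the transpositions. For $c\neq\tau$, take an inversion $i<j$ of $c$ with $j-i$ maximal, and let $c'=c\,(i\ j)$. It suffices to show that $F(c')\ge F(c)$.

In $F(c')-F(c)$, the terms $\psi(c)$ and $\psi(c')$ cancel. Transpositions disjoint from $\{i,j\}$ contribute positively by Lemma 1. For each third item $k$, the contribution of $(i\ k)$ and $(j\ k)$ is a positive multiple of $F(c')-F(c)$ for the problem restricted to the items $i,j,k$ and their ranks under $c$. If $c$ reverses these three items, then $k$ lies between $i$ and $j$, by maximality.

It therefore suffices to consider a $3\times3$ matrix $A$, with $c'=\tau$ whenever $c$ is odd. The rankings $ct$ are then exactly those of parity opposite to $c$, so
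$$F(c')-F(c)=\psi(c')-\psi(c)+\operatorname{sgn}(c)\det A.\tag{1}$$
All minors of $(e^{y_ix_j/\sigma^2})$ are positive for increasing $\mathbf x,\mathbf y$ [11]. Thus (1) is positive for even $c$. For odd $c$, we use the identity
$$\begin{aligned}A_{22}\det A={}&(A_{11}A_{22}-A_{12}A_{21})(A_{22}A_{33}-A_{23}A_{32})\\&-(A_{12}A_{23}-A_{13}A_{22})(A_{21}A_{32}-A_{22}A_{31}).\end{aligned}$$
It yields the classical Fischer-type bounds $\det A\le\psi(\tau)-\psi(s_i)$ for $i=1,2$. Since $\psi((3,2,1))\le\psi(s_1)$, (1) is nonnegative for all three odd $c$.

*Case $\ell\ge3$.* Let $m=\ell+1$. Take $y_{i+1}-y_i=\sigma t^{-2i}$, and take $x_{j+1}-x_j$ equal to $\sigma t^{2j-1}$ for $j<m$ and to $\sigma t^{2n}$ for $j\ge m$. Summation by parts gives
$$\log\frac{\psi(\tau)}{\psi(u)}=\sum_{i,j=1}^{n-1}\frac{(y_{i+1}-y_i)(x_{j+1}-x_j)}{\sigma^2}\Big(\min\{i,j\}-|\{k\le i:u(k)\le j\}|\Big).$$
As $t\to\infty$, the fraction diverges if $j>i$ or $j\ge m$, and vanishes otherwise. The posterior thus tends to the uniform law on the rankings that fix every $k>m$ and satisfy $u(k)\le k+1$ for all $k$. On $[1:m]$, these rankings are concatenations of patterns $(2,3,\dots,r,1)$, so they correspond to the compositions of $m$.

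Let $b_m$ count the compositions of $m$ with all parts at least $2$. Then $b_2=b_3=1$ and $b_m=b_{m-1}+b_{m-2}$. The output $\tau$ fails for $b_m$ compositions. The output $s_2$ fails exactly when the first part is $2$ and all parts after the second are at least $2$. Deleting the first part and adding $1$ to the second shows that there are $b_{m-1}<b_m$ such compositions.

Hence $F(s_2)>F(\tau)$ for large $t$, and this persists in a neighborhood of $\mathbf y$. So $\phi_{\rm lin}$ is strictly suboptimal when $\mathbf X$ is a uniformly random arrangement of $\mathbf x$. ■

## IV. $P_e$ versus $\sigma$

In this section $n$ and $\ell$ are fixed. For $u\ne\tau$ and $\mathbf w\in\mathbb R_+^{J(u)}$, take any $\mathbf x$ with $x_{j+1}-x_j=w_j$ for $j\in J(u)$. Let $q_u(\mathbf w)$ be the probability that $\mathbf x+\mathbf Z$ has the same relative order as $u$ within each block of $J(u)$. We set $a(u)=\int q_u(\mathbf w)\,\mathrm d\mathbf w$, which is a product over the blocks.

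The next lemma, proved in Appendix A, extends [1, Lemma 2] from neighboring exchanges to all rankings.

**Lemma 2.** *For $u\neq\tau$ we have $0<a(u)<\infty$, and under A3,*
$$\lim_{\sigma\to0}\frac{\Pr(\mathbf r_{\mathbf Y}=u\mid\mathbf r_{\mathbf X}=\tau)}{\sigma^{|J(u)|}}=f_{J(u)}(0^+)\,a(u).$$
*Moreover,*
$$a(21)=\frac1{\sqrt\pi},\qquad a(231)=a(312)=\frac13-\frac{\sqrt3}{4\pi},\qquad a(321)=\frac{\sqrt3}{2\pi}-\frac16.$$

We can now state the main result.

**Theorem 2.** *Let $\mathsf d$ satisfy A1 and A2.*

*(i) There is $c_n>0$ such that, for every $\mathbf X$ and every $\sigma>0$,*
$$c_n\Pr(T\le\sigma)\le P_e(\phi_{\rm lin},\mathsf d,\ell)\le\Pr(T\le2\sigma\|\mathbf Z\|_\infty),\tag{2}$$
$$c_n\Pr(T^\star\le\sigma)\le P_e^\star(\mathsf d,\ell)\le\Pr(T^\star\le6\sigma\|\mathbf Z\|_\infty).\tag{3}$$

*(ii) Under A3, $P_e^\star(\mathsf d,\ell)\asymp\sigma^{\kappa^\star}$ as $\sigma\to0$, and*
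$$\lim_{\sigma\to0}\frac{P_e(\phi_{\rm lin},\mathsf d,\ell)}{\sigma^\kappa}=C:=\sum_{\substack{u:\ \mathsf d(\tau,u)>\ell\\|J(u)|=\kappa}}f_{J(u)}(0^+)\,a(u)\in(0,\infty).\tag{4}$$

*Proof: Upper bounds.* Let $\nu=\sigma\|\mathbf Z\|_\infty$ and $J_0=\{j:W_j\le2\nu\}$. For $j\notin J_0$, the $j$ lowest items are the same in $\mathbf X$ and $\mathbf Y$. Hence $\mathbf r_{\mathbf X}\mathbf r_{\mathbf Y}^{-1}\in\mathcal G_{J_0}$. If $T>2\nu$, then $\Delta(J_0)\le\ell$ and $\phi_{\rm lin}$ is correct.

For (3), let $W'_j$ be the spacings of $\mathbf Y$, so that $|W_j'-W_j|\le2\nu$. Among the nested sets $\{j:W_j'\le t\}$, $t\in\mathbb R$, let $\hat J$ be the largest with $\rho(\hat J)\le\ell$. Output $c\,\mathbf r_{\mathbf Y}$, where $c$ attains $\rho(\hat J)$. We have
$$J_0\subseteq\{j:W'_j\le4\nu\}\subseteq\{j:W_j\le6\nu\}.$$
If $T^\star>6\nu$, the middle set has radius at most $\ell$, so $J_0\subseteq\hat J$. Then $\mathsf d(\mathbf r_{\mathbf X},c\,\mathbf r_{\mathbf Y})=\mathsf d(\mathbf r_{\mathbf X}\mathbf r_{\mathbf Y}^{-1},c)\le\ell$.

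*Lower bounds.* Condition on the order statistics. If $T\le\sigma$, there are $J$ and $u\in\mathcal G_J$ with $\mathsf d(\tau,u)>\ell$ and $W_j\le\sigma$ for $j\in J$. Given $\mathbf r_{\mathbf X}=\tau$, the event that $|Z_i-(n+2)u(i)|<1$ for all $i$ forces $\mathbf r_{\mathbf Y}=u$. Its probability depends only on $n$, which proves (2).

If $T^\star\le\sigma$, take $J$ with $\rho(J)>\ell$ and $W_j\le\sigma$ for $j\in J$. In each coset $\mathcal G_Jv$, every output is wrong for at least one ranking. The data vectors of the rankings in this coset differ from that of $v$ by at most $n\sigma$ in each coordinate. Hence the minimum of the corresponding densities of $\mathbf Y$ has integral at least $\Pr(|Z_1|>n)^n$. Every decoder therefore errs with conditional probability at least $\Pr(|Z_1|>n)^n/n!$, which proves (3).

(ii) Under A3, $\Pr(T^\star\le t)\asymp t^{\kappa^\star}$ for $0<t\le1$, and so it is $O(t^{\kappa^\star})$ for all $t>0$. Then (3) gives the order of $P_e^\star$. Summing Lemma 2 over all $u$ with $\mathsf d(\tau,u)>\ell$ gives (4). ■

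**Remark 1.** *By (2) and dominated convergence, $P_e(\phi_{\rm lin},\mathsf d,\ell)=o(\sigma)$ if and only if $\Pr(T\le t)=o(t)$. The condition on $\ell$ in [1, Theorem 2] is equivalent to $\kappa\ge2$, but its assumption on single spacings is insufficient. For example, take order statistics $(0,U,2U)$ with $U$ uniform on $(0,1)$. Both spacings have bounded densities, yet $T=U$, so $P_e(\phi_{\rm lin},\mathsf d_K,1)\asymp\sigma$.*

**Remark 2.** *Sorting can lose in the exponent. Let $n=3$ and $\ell=1$. For $u\ne v$, set $\mathsf d(u,v)=2$ if $uv^{-1}\in\{s_1,s_2\}$, and $\mathsf d(u,v)=1$ otherwise. This metric has $\kappa=1$, while the center $(3,2,1)$ shows that $\kappa^\star=2$.*

We now specialize to the two distances of [1]. For i.i.d. data with bounded density $f$, let $\alpha=\pi^{-1/2}\int f^2$ and $\beta=\int f^3$.

**Corollary 1.** *Assume A3, let $\ell<n$ be an integer, and let $k=\lfloor\ell/2\rfloor+1$. Then*
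$$P_e^\star(\mathsf d_H,\ell)\sim P_e(\phi_{\rm lin},\mathsf d_H,\ell)\sim C\sigma^k.$$
*For i.i.d. data,*
$$C=\frac{(n)_{2k}}{k!}\alpha^k+\frac{(n)_{2k-1}}{(k-2)!}\Big(\frac23-\frac{\sqrt3}{2\pi}\Big)\alpha^{k-2}\beta,$$
*where the second term is present only for even $\ell\ge2$.*

*Proof:* Here $\Delta(J)=2|J|-|\{j:j,j+1\in J\}|$, so $\kappa=k$. The nontrivial blocks of a ranking in (4) are either $k$ pairs or, for even $\ell\ge2$, one triple and $k-2$ pairs. The ranking has no fixed point in these blocks. Lemma 2 and (9) in Appendix A give the value of $C$.

It remains to bound $P_e^\star$ from below. Fix $R>0$. For each set $J$ occurring in (4), let $\Omega_J$ be the event that $\{j:W_j\le R\sigma\}=J$. On these disjoint events, reveal to the decoder the order statistics and the set of items in each block. The rankings within the blocks are then conditionally independent, with posteriors as in Lemma 1.

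Any output can be made to respect the blocks without increasing its distance, by keeping each rank that already lies in the correct block. Such an output fails exactly when it has no correct rank in any nontrivial block. The conditional probability of this is a product over the blocks. Sorting minimizes each factor, by the proof of Theorem 1(ii) with $(n,\ell)=(2,1)$ and $(3,2)$.

The probability that $k+1$ spacings are at most $R\sigma$ is $O(\sigma^{k+1})$. Therefore
$$\liminf_{\sigma\to0}\frac{P_e^\star(\mathsf d_H,\ell)}{\sigma^k}\ge\sum_uf_{J(u)}(0^+)\int_{[0,R]^{J(u)}}q_u(\mathbf w)\,\mathrm d\mathbf w,$$
with $u$ as in (4). Letting $R\to\infty$ completes the proof. ■

**Corollary 2.** *Under A3, $P_e^\star(\mathsf d_K,\ell)\sim C\sigma^\kappa$ with $\kappa=\lfloor(1+\sqrt{1+8\ell})/2\rfloor$. For i.i.d. data,*
$$C=\tfrac12(n)_4\,\alpha^2+\tfrac12(n)_3\,\beta\quad(\ell=1),\qquad C=\Big(\tfrac{\sqrt3}{2\pi}-\tfrac16\Big)(n)_3\,\beta\quad(\ell=2).$$

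*Proof:* We have $\Delta(J)\le\binom{|J|+1}2$, with equality when $J$ is an interval. Now apply Theorem 1(i), (4), Lemma 2 and (9). ■

## V. $P_e$ versus $n$, $\ell$ and $\sigma$

Let the $X_i$ be i.i.d. with a fixed density $f\le M$. We let $(n,\ell,\sigma)$ vary along any sequence with $\sigma\to0$ and $\ell$ an integer. Constants may depend on $f$ and on fixed parameters $\varepsilon,\delta>0$.

Call two items *inverted* if $\mathbf X$ and $\mathbf Y$ order them differently, and let $p$ be the probability of this event. The inverted pairs form a graph with $D=\mathsf d_K(\mathbf r_{\mathbf X},\mathbf r_{\mathbf Y})$ edges. Lemma 2 gives $p\sim2\alpha\sigma$. With $\lambda=n\sigma$, we thus have
$$\mu:=\mathbb E[D]=\tbinom n2p\asymp n\lambda.$$
Let $H(x)=x\log(x/\mu)-x+\mu$ for $x\ge\mu$, and $H(x)=0$ for $x<\mu$. Then
$$H(x)\asymp x\,(1+\log(x/\mu))\quad\text{uniformly for }x\ge(1+\varepsilon)\mu.\tag{5}$$

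For the Kendall's tau distance we put $K=\ell+1$ and assume
$$(1+\varepsilon)\mu\le K\le(1-\varepsilon)\tbinom n2,\qquad K+1/\mu\to\infty.\tag{6}$$
We also set $L=\log(\sqrt K/\lambda)$ and $\Lambda_0=\sqrt{2(K-\mu)}\,L$. Since $K\ge\mu\asymp n^2\sigma$, we have $L\to\infty$.

The following three lemmas are proved in Appendices B–D.

**Lemma 3.** *There is $C_0$ such that, for small $\sigma$ and all $j\ge2$, the expected number of $j$-sets inducing a connected graph is at most $\mu(C_0\lambda)^{j-2}$. Let $V$ be the number of components with at least two items, and let $2V+S$ be their total size. If $a,b\ge0$ and $C_0\lambda e^b\le1/2$, then*
$$\log\mathbb E[e^{aV+bS}]\le\mu(e^a-1)+2C_0\lambda\mu e^{a+b}.$$

**Lemma 4.** *Suppose that $\lambda\to0$. Split $\mathbb R$ into $B=\lceil n/\sqrt\lambda\rceil$ intervals of equal probability under $f$, called bins. Let $\Pi$ count the bins that contain exactly two data points, these two being inverted. For integers $\mu\le x\le n/2$,*
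$$-\log\Pr(\Pi\ge x)\le H(x)+4x^2/n+\log(ex)+o(x).$$

**Lemma 5.** *Assume (6) and $K\to\infty$.*

*(i) If $K>L^6$, then $-\log\Pr(D\ge K)\ge(1-o(1))\Lambda_0$.*

*(ii) Fix $\delta>0$, and let $t\le K$ with $t\asymp K$. Eventually there is $n_1\le n$, with $n_1=O(\sqrt K+n/L)$, such that the first $n_1$ items contain at least $t$ inverted pairs with probability at least $e^{-(1+\delta)\sqrt{2t}L}$.*

**Theorem 3.** *(i) Assume (6), and let $x_s=\max\{1,K-s(s+3)/2\}$. Then*
$$-\log P_e^\star(\mathsf d_K,\ell)\sim\Lambda:=\min_{s\in\{0,1,2,\dots\}}\{H(x_s)+sL\}.\tag{7}$$

*(ii) Let $k=\lfloor\ell/2\rfloor+1$. If $\lambda\to0$, $(1+\varepsilon)\mu\le k\le n/2$ and $k+1/\mu\to\infty$, then*
$$-\log P_e^\star(\mathsf d_H,\ell)\sim-\log P_e(\phi_{\rm lin},\mathsf d_H,\ell)\sim H(k).$$

*Proof:* We pass to subsequences whenever needed, and let $\delta\to0$ last.

(i) By Theorem 1, $P_e^\star=\Pr(D\ge K)$. By (5) and (6), $\Lambda\to\infty$. If $K\to\infty$, the choice $s=\lceil\sqrt{2(K-\mu)}\rceil$ and the bound $H(1)\le L+O(1)$ give
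$$\Lambda\le(1+o(1))\Lambda_0.\tag{8}$$

*Upper bound on $P_e^\star$.* If $K>L^6$, use Lemma 5(i) and (8).

Suppose that $K\le L^6$. A component of size $j+2$ has at most $1+j(j+3)/2$ edges, so $D\le V+S(S+3)/2$. Hence $D\ge K$ implies $V\ge x_S$. Apply Markov's inequality and Lemma 3 with $e^a=\max\{1,x_s/\mu\}$ and $b=(1-\delta)L$. Since $\lambda\mu e^{a+b}\le K^{3/2}e^{-\delta L}\to0$, we get
$$\Pr(D\ge K)\le\sum_{s\ge0}e^{-H(x_s)-(1-\delta)sL+o(1)}\le(1+o(1))\,e^{-(1-2\delta)\Lambda}.$$

*Lower bound on $P_e^\star$.* Let $s$ attain the minimum in (7), so that $s\le\sqrt{2K}$, and write $x=x_s$.

*Case 1: $K$ is constant, so $\mu\to0$.* If $n$ is constant, then $\Lambda\sim(x+s)\log(1/\sigma)$. Also $x+s\ge\kappa$, because $\binom{x+s+1}2\ge x+s(s+3)/2\ge K$. Corollary 2 gives the bound.

If $n\to\infty$, form $x$ disjoint groups of $\lfloor n/x\rfloor$ items. For fixed $j\ge2$, let $R_j$ count the completely reversed $j$-sets in a group. Lemma 2 gives $\mathbb E[R_j]\asymp\mu\lambda^{j-2}$. Two overlapping reversed sets have a connected union, so Lemma 3 gives $\mathbb E[R_j^2]=O(\mu\lambda^{j-2})$. Thus $\Pr(R_j\ge1)\asymp\mu\lambda^{j-2}$.

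A reversed $(s+2)$-set in one group and an inverted pair in each other group force $D\ge K$. This event has probability $\asymp\mu^x\lambda^s\asymp e^{-\Lambda}$.

*Case 2: $K\to\infty$ and $H(K)/(\sqrt KL)\to\infty$.* By (8), $H(x)=o(H(K))$, so (5) gives $x\le\mu+o(K)$. It follows that $s\ge(1-o(1))\sqrt{2(K-\mu)}$ and $\Lambda\sim\Lambda_0$.

If $\mu=o(K)$, use Lemma 5(ii) with $t=K$. If $\mu\asymp K$, use it with $t=K-(1-\delta)\mu$, noting that now $n_1=o(n)$. The number of inverted pairs among the other items has mean $\sim\mu$ and, by Lemma 3, variance $O(\mu+\mu\lambda)=o(\mu^2)$. These items therefore independently supply $(1-\delta)\mu$ pairs with probability tending to one.

*Case 3: $K\to\infty$ and $H(K)=O(\sqrt KL)$.* By (5), $\sqrt K(1+\log(K/\mu))=O(L)$. Since $L=\log(K/\mu)+\log(n/\sqrt K)+O(1)$, we obtain $L\sim\log n$, $K=O(\log^2n)$ and $\lambda\to0$.

If $s=o(\sqrt K)$, then $\Lambda\ge H(K-o(K))\sim H(K)$. Lemma 4 applied to $K$ gives the bound, since $D\ge\Pi$.

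If $s\asymp\sqrt K$, then $K=O(sL)=O(\Lambda)$. Apply Lemma 5(ii) with $t=K-x\le s(s+3)/2$. Apply Lemma 4 to the other $n-n_1\sim n$ items, with $\lceil\max\{x,\mu\}\rceil$ pairs. By independence,
$$-\log\Pr(D\ge K)\le(1+\delta+o(1))sL+H(x)+o(K).$$

(ii) An isolated item keeps its rank, so $\mathsf d_H(\mathbf r_{\mathbf X},\mathbf r_{\mathbf Y})\le2V+S$. An error of $\phi_{\rm lin}$ thus requires $V+S\ge k$. In Lemma 3 take $a=b=(1-\delta)\log(k/\mu)$, so that $\lambda e^b=O(\lambda^\delta)$ and $\mu e^a\le k$. By convexity in $a$,
$$\log P_e(\phi_{\rm lin},\mathsf d_H,\ell)\le-ak+\mu(e^a-1)+o(k)\le-(1-\delta)H(k)+o(k).$$

Conversely, reveal the order statistics, the bin of every item, and the values of all items outside the bins with exactly two points. Given this information and $\mathbf Y$, the orders within the two-point bins are independent. By Lemma 1, the inverted order is the less likely one in each bin.

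For any output, each such bin has an order under which both ranks are wrong. The Hamming error of any decoder therefore stochastically dominates $2\Pi$, and $P_e^\star\ge\Pr(\Pi\ge k)$. Now apply Lemma 4. Its error terms are $o(H(k))$ by (5), because $H(k)\to\infty$ and because $k/\mu\to\infty$ whenever $k\asymp n$. ■

**Remark 3.** *The minimum in (7) balances scattered inverted pairs against one reversed cluster. Cases 2 and 3 show that $\Lambda\sim\sqrt{2(K-\mu)}\log(\sqrt K/(n\sigma))$ whenever $K/\log^2n\to\infty$. We do not determine the Hamming exponent when $n\sigma\not\to0$, nor the leading constant of $P_e^\star$ for a general distance.*

## Appendix A: Proof of Lemma 2

Write $J=J(u)$. For every $j\in J$, there are $i\le j<i'$ in one block with $u(i)>u(i')$. Hence
$$0<q_u(\mathbf w)\le\Pr\big(2\|\mathbf Z\|_\infty\ge\max_jw_j\big),$$
which gives $0<a(u)<\infty$.

Given $\mathbf r_{\mathbf X}=\tau$, let $\mathcal E$ be the event that $\mathbf Y$ is ordered as $u$ within each block. By dominated convergence,
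$$\sigma^{-|J|}\Pr(\mathcal E)=\int f_J(\sigma\mathbf w)q_u(\mathbf w)\,\mathrm d\mathbf w\to f_J(0^+)a(u).$$
The event $\mathcal E$ contains $\{\mathbf r_{\mathbf Y}=u\}$. On the difference of the two events, some pair of items from different blocks is inverted. Then $W_j\le2\sigma\|\mathbf Z\|_\infty$ for all $j\in J$ and for some $j\notin J$. By A3 this has probability $O(\sigma^{|J|+1})$, which proves the limit.

Integrating over $\mathbf w$ first gives
$$a(21)=\mathbb E[(Z_1-Z_2)^+],\qquad a(321)=\mathbb E[(Z_1-Z_2)^+(Z_2-Z_3)^+].$$
Let $U=Z_1-Z_2$ and $U'=Z_1-Z_3$. Then $a(312)+a(321)$ is the mean area of $\{\mathbf w\ge0:w_1<U,\ w_1+w_2<U'\}$. Symmetrizing in $U,U'$ shows that this equals $\frac12\mathbb E[U^+U'^+]$. Reflection gives $a(231)=a(312)$.

For centered jointly Gaussian variables with variance $2$ and correlation $r$, the product of the positive parts has mean $(\sqrt{1-r^2}+r(\pi-\arccos r))/\pi$. Taking $r=\pm1/2$ gives the stated values. ■

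*A3 for i.i.d. data.* Let $f\le M$, and let $J$ have blocks of sizes $m_1,\dots,m_r$. The density $f_J(\mathbf w)$ is obtained by integrating $n!\prod_if(x_i)\mathbb 1_{\{x_1<\dots<x_n\}}$ over the first coordinate of each block, the other coordinates being determined by $\mathbf w$. It is at most $n!M^{|J|}$. By continuity of translation in $L^1$,
$$f_J(0^+)=n!\int_{t_1<\dots<t_r}\prod_bf(t_b)^{m_b}\,\mathrm d\mathbf t>0.$$
Summing over all $J$ that have $k_m$ blocks of size $m$ for each $m\geq 1$ gives
$$\sum_Jf_J(0^+)=n!\prod_{m\ge1}\frac{(\int f^m)^{k_m}}{k_m!}.\tag{9}$$

## Appendix B: Proof of Lemma 3

An inverted pair satisfies $|X_i-X_{i'}|\le\sigma|Z_i-Z_{i'}|$. If $[1:j]$ induces a connected graph, all its data points therefore lie within $2\sigma\sum_{i\le j}|Z_i|$ of $X_1$. The probability of this is at most
$$(4M\sigma)^{j-1}\,\mathbb E\Big[\Big(\sum_{i\le j}|Z_i|\Big)^{j-1}\Big]\le(4M\sigma)^{j-1}(j-1)!\,\big(\mathbb E[e^{|Z_1|}]\big)^j.$$
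Multiplying by $\binom nj$ and using $\mu\asymp n\lambda$ proves the first claim for $j\ge3$. For $j=2$ it holds by the definition of $\mu$.

Let $w_j=e^{a+b(j-2)}-1\ge0$. Then $e^{aV+bS}$ is the product of $1+w_{|\mathcal C|}$ over the nontrivial components $\mathcal C$. Expand the product, and enlarge the resulting sum to all families of disjoint sets that induce connected graphs. Disjoint sets of items are independent, so
$$\log\mathbb E[e^{aV+bS}]\le\sum_{j\ge2}w_j\,\mu(C_0\lambda)^{j-2}.$$
Bounding the terms with $j\ge3$ by a geometric series completes the proof. ■

## Appendix C: Proof of Lemma 4

Note that $n/B\to0$ and $B\sigma\to0$. Let $p_b$ be the probability that two given items lie in bin $b$ and are inverted. Then $p_b=O(\sigma/B)$. If an inverted pair occupies two bins, both data points lie within $\sigma|Z_1-Z_2|$ of a common bin endpoint. This has probability $O(B\sigma^2)$, so $\sum_bp_b\sim p$. Hence
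$$\sum_{|\mathcal A|=x}\prod_{b\in\mathcal A}p_b\ge\frac{(\sum_bp_b-x\max_bp_b)^x}{x!}=\frac{p^xe^{-o(x)}}{x!}.\tag{10}$$

Choose a set $\mathcal A$ of $x$ bins and assign disjoint pairs of items to them, in one of $(n)_{2x}/2^x$ ways. Require each pair to lie in its bin and be inverted. Require also that the remaining items avoid $\mathcal A$ and form no inverted pair within a bin. These events are disjoint, and each implies $\Pi=x$.

To bound the probability of the second requirement, expose the remaining items one at a time. Let $\beta_j\le n/B$ be the conditional probability that the $j$-th item violates it. Let $\mathbb Q$ be the law under which each item in turn is conditioned not to do so. The desired probability equals $\mathbb E_{\mathbb Q}[\prod_j(1-\beta_j)]$.

Under $\mathbb Q$, each item has density at most $(1-n/B)^{-1}$ with respect to its original law. A union bound gives
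$$\mathbb E_{\mathbb Q}\Big[\sum_j\beta_j\Big]\le\frac{nx}B+\frac{\mu}{1-n/B}=\mu+o(x).$$
By Jensen's inequality, the probability is at least $e^{-\mu-o(x)}$. The lemma follows from this bound, (10), $(n)_{2x}\ge n^{2x}e^{-4x^2/n}$ and $x!\le ex(x/e)^x$. ■

## Appendix D: Proof of Lemma 5

(i) Divide $\mathbb R$ into cells of length $\sigma$. Say that the item $\xi_i=(X_i,Z_i)$ *meets* a cell if the segment between $X_i$ and $Y_i$ does. It meets at most $U_i=|Z_i|+2$ cells. Given $Z_i$, it meets a specified cell with probability at most $M\sigma U_i$.

Let $h_1(\xi,\xi')$ indicate an inversion, and let $h_2(\xi,\xi')$ count the cells met by both items. Inverted items have intersecting segments, so $h_1\le h_2$. Set
$$\theta=\lceil\sqrt K/L^2\rceil,\qquad\eta=L^{-1/2},\qquad\gamma=\eta/\theta.$$
Then $\theta\to\infty$, $\gamma K\sim\sqrt KL^{3/2}$ and $\gamma\lambda\to0$.

Scan the items in order. A cell is *full* once $\theta$ accepted items meet it. An item is *rejected* if it meets a full cell, and *accepted* otherwise.

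*Step 1: pairs whose earlier item is accepted.* For $h\in\{h_1,h_2\}$, let $D_j$ be the sum of $h(\xi_i,\xi_j)$ over the accepted $i<j$. Then $D_j\le\theta U_j$. Put $g(\xi)=\mathbb E[h(\xi,\xi')e^{\eta U'}]$, where $\xi'$ is an independent item. The bound on meeting a cell gives $g(\xi_i)=O(\sigma U_i)$ and $\mathbb E[g]=\mathbb E[h]+O(\eta\sigma)$.

Since $e^{\gamma D_j}\le1+\gamma D_je^{\eta U_j}$,
$$\mathbb E[e^{\gamma D_j}\mid\xi_1,\dots,\xi_{j-1}]\le\exp\Big(\gamma\sum_{i<j}g(\xi_i)\Big).$$
With $G=\sum_i(n-i)g(\xi_i)$, it follows that $\mathbb E[e^{\gamma(\sum_jD_j-G)}]\le1$. The summands of $G$ are independent and $O(\lambda U_i)$, so
$$\log\mathbb E[e^{\gamma G}]\le\gamma\mathbb E[G]+O(n\gamma^2\lambda^2)=\gamma\Big(\tbinom n2\mathbb E[h]+o(K)\Big).$$
Two applications of Markov's inequality give, eventually,
$$\Pr\Big(\sum_jD_j\ge\tbinom n2\mathbb E[h]+3\delta K\Big)\le2e^{-\delta\gamma K}.\tag{11}$$

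Exclude the event in (11) for both choices of $h$. Then at most $\mu+3\delta K$ inverted pairs have an accepted earlier item. For $h_2$ we have $\sum_jD_j=O(K)$, and each full cell contributes at least $\binom\theta2$ to this sum. So at most $r$ cells become full, for a deterministic $r=O(L^4)$.

*Step 2: rejected items.* Let $I_j$ indicate that item $j$ is rejected at a time when at most $r$ cells are full. Given the past and $Z_j$, this has probability at most $rM\sigma U_j$. With $b=(1-\delta)L$ and $Q=\sum_jI_j(b+U_j)$, we get
$$\log\mathbb E[e^Q]\le nrM\sigma e^b\,\mathbb E[U_1e^{U_1}]=O(\sqrt KL^4e^{-\delta L})=o(\sqrt K).$$
For small $\delta$, let $m=\sqrt{2(K-\mu-4\delta K)}$. Then $Q<bm$ except with probability $e^{-bm+o(\sqrt K)}$.

Outside the excluded events, fewer than $m$ items are rejected, and their values $U_j$ sum to less than $bm$. They form fewer than $m^2/2$ pairs among themselves, and at most $\theta bm=O(K/L)$ inverted pairs with accepted items. Thus
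$$D\le\mu+3\delta K+m^2/2+O(K/L)<K.$$
The bound in (11) is negligible because $\gamma K/\Lambda_0\to\infty$. Letting $\delta\to0$ proves (i).

(ii) Fix an integer $q>1/\varepsilon$ and a Lebesgue point $z$ of $f$ with $f(z)>0$. For $j\in[1:q]$, say that item $i$ has type $j$ if both $(X_i-z)/\sigma$ and $(z-Y_i)/\sigma$ lie in $(j-1,j)$. For small $\sigma$, each type has probability between $c\sigma$ and $M\sigma$, where $c>0$ is a constant. Items of different types are inverted.

Let $m$ be the least multiple of $q$ with $(1-1/q)m^2/2\ge t$. By (6), $m\le n$ eventually. Put $n_1=\max\{m,\lceil n/L\rceil\}$. If exactly $m/q$ of the first $n_1$ items have each type, then there are at least $t$ inverted pairs among them. This event has probability at least
$$\frac{(n_1)_m}{((m/q)!)^q}(c\sigma)^m(1-qM\sigma)^{n_1}\ge\Big(\frac{c\lambda}{eLm}\Big)^me^{-2qM\lambda}=e^{-(1+o(1))mL},$$
where we used $m\asymp\sqrt K=\lambda e^L$. Since $m\sim\sqrt{2t/(1-1/q)}$, a large enough $q$ proves (ii). ■
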